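\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\TC}{TC}

\title{Polynomial-Time Approximation Schemes for the R\'{e}nyi Information Measure of Order Below One Half and for the Gray--Wyner Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
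The R\'{e}nyi information measure of Lapidoth and Pfister and of Tomamichel and Hayashi is the smallest order-$\alpha$ R\'{e}nyi divergence from a joint distribution to a product distribution.
For $\alpha>1/2$, Tsai et al.\ (2024) showed that alternating minimization computes it at a linear rate.
For $\alpha<1/2$, the problem is non-convex, and they pointed out that no provable algorithm was available.
We give a deterministic polynomial-time approximation scheme, with relative error $\eps$, for every order $\alpha\in(0,1)$ and every fixed number of variables.
A randomized version makes a number of passes over the input that depends on the value of the measure but not on the alphabet sizes.
The same method approximates the Gray--Wyner rate region of any finite source in polynomial time.
It also gives a bicriteria approximation scheme for Wyner's common information, whose exact computation is NP-hard.
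All these results follow from one structural theorem: a near-optimal solution can be built from the input by a bounded number of elementary operations on probability distributions.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\Delta(S)$ be the set of probability distributions on a finite set $S$, and let $p\in\Delta([m_1]\times\cdots\times[m_k])$ be given.
For $\alpha\in(0,1)$, the order-$\alpha$ R\'{e}nyi information measure of $p$ is
\begin{equation}\label{eq:renyi}
	J_\alpha(p)\coloneqq\min_{x_1\in\Delta([m_1]),\ldots,x_k\in\Delta([m_k])}
	D_\alpha(p\parallel x_1\otimes\cdots\otimes x_k),
\end{equation}
where
\[
	D_\alpha(p\parallel q)\coloneqq\frac{1}{\alpha-1}\log\sum_{\omega}p(\omega)^\alpha q(\omega)^{1-\alpha}.
\]
The case $k=2$ was introduced by \citet{Tomamichel2018} and \citet{Lapidoth2019}.
Taken together, the orders $\alpha\in(0,1)$ determine the convex envelope of the error-exponent function for testing against independence \citep{Lapidoth2018}.

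For $k=2$ and $\alpha\geq1/2$, the problem \eqref{eq:renyi} is convex, and \citet{Kamatsuka2024} solved it by minimizing over $x_1$ and $x_2$ in turn.
\citet{Tsai2024} proved that each of the two updates is $\abs{1-1/\alpha}$-Lipschitz in Hilbert's projective metric, which yields a linear rate for $\alpha>1/2$.
Below one half, this constant exceeds one and convexity is lost \citep{Lapidoth2019}.
The iteration can then stall far from the optimum.
For example, if $p$ is uniform on the diagonal of $[m]\times[m]$, then the pair of uniform distributions is a fixed point of value $\log m$, whereas a pair of point masses has value $\frac{\alpha}{1-\alpha}\log m$.
\citet{Tsai2024} noted that $\alpha\in(0,1/2)$ is the range for which no algorithm with a guarantee was known.

The same non-convexity appears in an older problem.
Let $X=(X_1,\ldots,X_k)\sim p$.
The Gray--Wyner region is the epigraph of the function
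\begin{equation}\label{eq:gw}
	R_{\mathrm{GW}}(\rho)\coloneqq\min\left\{I(V;X)\;\middle|\;H(X_i\mid V)\leq\rho_i\text{ for all }i\in[k]\right\},
	\quad\rho\in\R_+^k,
\end{equation}
where $V$ ranges over finite-valued random variables jointly distributed with $X$.
For $k=2$, \citet{Gray1974} showed that this is the least rate of a common link that lets two receivers recover $X_1$ and $X_2$, respectively, when their private links have rates $\rho_1$ and $\rho_2$.
Wyner's common information $C_{\mathrm{W}}(p)$ is the least $I(V;X)$ such that $X_1,\ldots,X_k$ are conditionally independent given $V$ \citep{Wyner1975}.
\citet{Bruno2026} recently proved that $C_{\mathrm{W}}$ is NP-hard to compute, and asked for efficient approximation algorithms with explicit error guarantees.

In this work, we obtain global guarantees for these problems without any assumption on $p$.
Let $N$ be the size of the support of $p$, and fix $k$, $\alpha\in(0,1)$, and $\eps\in(0,1]$.

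\begin{itemize}
\item For the R\'{e}nyi information measure, a deterministic algorithm finds a product distribution of value at most $(1+\eps)J_\alpha(p)$ in time polynomial in $N$.
A randomized algorithm does so in time $N\cdot\mathrm{e}^{O(1+J_\alpha(p))}$, which is linear in the input size whenever $J_\alpha(p)$ is bounded (Theorem~\ref{thm:renyi}).

\item For the Gray--Wyner region, a deterministic algorithm takes $\rho$ and $\delta\in(0,1]$ and finds, in time polynomial in $N$ and $1/\delta$, an auxiliary variable $U$ that satisfies the constraints in \eqref{eq:gw} exactly.
For $k=2$, its common rate obeys
\[
	I(U;X)\leq(1+\eps)R_{\mathrm{GW}}(\rho)+\eps I(X_1;X_2)+\delta .
\]
It can also find $U$ with $I(U;X)\leq(1+\eps)C_{\mathrm{W}}(p)+\delta$ and $I(X_1;X_2\mid U)\leq\eps C_{\mathrm{W}}(p)+\delta$ (Corollary~\ref{cor:gw}).
\end{itemize}

Both algorithms add two operations to the usual alternating-minimization step.
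One conditions an iterate on part of a sample.
The other combines a marginal of one iterate with a conditional distribution of another.
We prove that a sequence of these operations, of length independent of $p$, reaches a near-optimal point (Theorem~\ref{thm:programs}).
The length is large as a function of $\eps$, so the results concern tractability and are not meant as practical methods.

\paragraph{Notations}
We write $[m]=\{1,\ldots,m\}$.
Logarithms are natural, and $0^0=1$.
Throughout, $\Omega$ is the support of $p$ and $N=\abs{\Omega}$.
For $\omega\in\Omega$, we write $\omega_{<i}=(\omega_1,\ldots,\omega_{i-1})$.
For $r\in\Delta(\Omega)$, we write $r_i$ for its $i$-th marginal, $H(r)$ for its Shannon entropy, and $D(r\parallel q)$ for the relative entropy.
The total correlation is
\[
	\TC(r)\coloneqq\sum_{i=1}^kH(r_i)-H(r),
\]
which is the mutual information when $k=2$.
Similarly, $\TC(X\mid V)\coloneqq\sum_iH(X_i\mid V)-H(X\mid V)$.
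The entry-wise product of vectors is denoted by $\odot$; powers, quotients, and logarithms of vectors are also entry-wise.
Running times count operations on real numbers, including powers and logarithms.

\section{Related Work}\label{sec:related_work}

For $k=2$, the number $\mathrm{e}^{-(1-\alpha)J_\alpha(p)}$ is the operator norm of the non-negative matrix $p^\alpha$ from $\ell_{1/(1-\alpha)}$ to $\ell_{1/\alpha}$.
For $\alpha\geq1/2$, such norms can be computed efficiently \citep{Boyd1974,Bhaskara2011,Pirazzini2026}.
The order-$1/2$ minimizer approximates $J_\alpha(p)$ for $\alpha<1/2$ within a factor of $(1-\alpha)/\alpha$, as one sees from the variational formula of \citet{Lapidoth2019}.

For $\alpha<1/2$, the norm is hypercontractive.
The algorithms for general hypercontractive norms \citep{Steinberg2005,Guth2023,Hopkins2026} lose a fixed power of the dimension, which corresponds to an additive error of order $\log N$ in $J_\alpha(p)$.
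\citet{Gautier2020} used Birkhoff's contraction theorem to handle matrices whose contraction ratio is small enough.
When $1/\alpha$ is an even integer, the algorithm of \citet{Anderson2026}, which also applies to signed matrices, estimates $\mathrm{e}^{-(1/\alpha-1)J_\alpha(p)}$ to additive error $\eps$ in time $N^{O(\eps^{-4/\alpha})}$.
In polynomial time, this gives an additive approximation of $J_\alpha(p)$ when the latter is bounded.
We are not aware of an earlier relative-error approximation scheme for any $\alpha\in(0,1/2)$.

For the Gray--Wyner region and Wyner's common information, the available methods include Blahut--Arimoto-type iterations \citep{Chen2020} and difference-of-convex programming \citep{Huang2024}.
To our knowledge, none has a polynomial-time global guarantee.
Relaxing conditional independence to a bound on $I(X_1;X_2\mid V)$ was studied by \citet{Sula2019}.

Our proofs use several existing ideas.
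The entropic form of multilinear norms is due to \citet{Carlen2009}, and its connection with the Gray--Wyner region appears in \citep{Beigi2015,Liu2020}.
Conditioning until a potential stops improving is the basis of pinning lemmas and correlation rounding \citep{Montanari2008,Barak2011}, which \citet{Barak2014} applied to obtain additive approximations for non-negative tensors.
Building candidates from a few guessed points recalls the densest $k$-subgraph algorithm of \citet{Bhaskara2010}.
The new ingredient is the argument in Section~\ref{sec:proof_programs}, which amplifies any gap between the optimum and the best candidate.

\section{Preliminaries}\label{sec:preliminaries}

We will use the chain rules for entropy and relative entropy, along with the following standard facts \citep{Cover2006}.
For $r\in\Delta(\Omega)$, let $h_i(r)$ be the conditional entropy of $\omega_i$ given $\omega_{<i}$ when $\omega\sim r$, so that $H(r)=\sum_ih_i(r)$.

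\begin{lemma}\label{lem:facts}
Let $r\in\Delta(\Omega)$.
\begin{enumerate}[label=(\roman*)]
\item $H(r)$, $H(r_i)$, and $h_i(r)$ are concave in $r$, and $D(r\parallel p)$ is convex in $r$.
\item $h_i(r)\leq H(r_i)$, and $\TC(r)\leq D(r\parallel x_1\otimes\cdots\otimes x_k)$ for all $x_i\in\Delta([m_i])$.
\item $D(\pi\parallel\mu)\geq\pi(B)\log(1/\mu(B))-\log2$ for any distributions $\pi,\mu$ and any event $B$.
\end{enumerate}
\end{lemma}

Both of our problems reduce to the following one.
Given $A\in\R^\Omega$ with strictly positive entries and $w\in[0,1]^k$, we want to make
\begin{equation}\label{eq:Z}
	Z(q)\coloneqq\ip{A}{v_q},\qquad
	v_q(\omega)\coloneqq\prod_{i=1}^kq_i(\omega_i)^{w_i},
\end{equation}
large over $q\in\Delta(\Omega)$.
Note that $0\leq v_q\leq1$ and $Z(q)>0$.
Define
\begin{equation}\label{eq:F}
	T(q)\coloneqq\frac{A\odot v_q}{Z(q)},\qquad
	F(r)\coloneqq\ip{r}{\log A}+H(r)-\sum_{i=1}^kw_iH(r_i).
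\end{equation}
Expanding $\log T(q)$ gives the next identity, which underlies alternating minimization for this problem.

\begin{lemma}\label{lem:identity}
For any $r,q\in\Delta(\Omega)$ with $D(r\parallel q)<\infty$,
\[
	D(r\parallel T(q))=\log Z(q)-F(r)+\sum_{i=1}^kw_iD(r_i\parallel q_i).
\]
\end{lemma}

\section{Near-Optimality of Short Programs}\label{sec:programs}

This section proves that a bounded number of operations, starting from $p$, produces a distribution $q$ for which $\log Z(q)$ nearly matches $F(r^\star)$, for any given comparator $r^\star$.

\subsection{Programs}

We use three operations on $\Delta(\Omega)$.
\begin{itemize}
\item \emph{Tilting} maps $q$ to $T(q)$.
\item \emph{Splicing} at $i\in[k]$ maps $(q',q)$ to $S_i(q',q)$, the law of the following sample: draw the $i$-th coordinate from $q'_i$, then draw the others from $q$ conditioned on that coordinate.
\item \emph{Pinning} at $i\in[k]$ maps $q$ and a point $z\in\Omega$ to $C_i(q,z)$, which is $q$ conditioned on the event $\{\omega\mid\omega_{<i}=z_{<i}\}$.
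\end{itemize}
Whenever the conditioning event has probability zero under $q$, we condition $p$ on it instead.

A \emph{program} $\sigma$ of length $\ell$ is a list of $\ell$ instructions.
On input $z=(z^{(1)},\ldots,z^{(\ell)})\in\Omega^\ell$, it runs as follows.
\begin{enumerate}
\item Set $q^{(0)}=p$.
\item For $t\in[\ell]$, the $t$-th instruction names an operation and its arguments among $q^{(0)},\ldots,q^{(t-1)}$, and $q^{(t)}$ is the result.
A pinning instruction uses the point $z^{(t)}$; the other instructions ignore it.
\item Output $\sigma(z)\coloneqq q^{(\ell)}$.
\end{enumerate}
There are at most $(6ks^2)^s$ programs of length at most $s$, and each runs in time $O(ksN)$.

\subsection{Approximation Guarantee}

The next theorem is the core of the paper.
The length $s$ in it does not depend on $p$, $A$, $w$, or the alphabet sizes.

\begin{theorem}\label{thm:programs}
For every $k\in\N$ and $\eps\in(0,1]$, there is an explicit integer
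\[
	s=s(k,\eps)=\exp\left(O\left(\eps^{-1}\log^2(2k/\eps)\right)\right)
\]
with the following property.
For any $p$, $A$, $w$, and $r^\star\in\Delta(\Omega)$, there exist a program $\sigma$ of length $\ell\leq s$ and a distribution $\pi\in\Delta(\Omega^\ell)$ such that
\begin{align}
	\E_{z\sim\pi}\left[\log Z(\sigma(z))\right]
	&\geq F(r^\star)-\eps\left(D(r^\star\parallel p)+\TC(r^\star)\right),\label{eq:value}\\
	D(\pi\parallel p^{\otimes\ell})
	&\leq\frac{3s}{\eps}\,D(r^\star\parallel p).\label{eq:cost}
\end{align}
\end{theorem}

By \eqref{eq:value}, exhaustive search over programs and inputs finds a good point in polynomial time.
By \eqref{eq:cost}, the inputs may instead be sampled from $p$.

\subsection{Proof of Theorem~\ref{thm:programs}}\label{sec:proof_programs}

The idea is to replace each entropy $H(r)$ in $F$ by $H(r)-\lambda D(r\parallel q)$, where $q$ is the output of a program.
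The resulting objective is affine in $\lambda$.
At $\lambda=0$ it equals $F$.
At $\lambda=-1$ it is essentially at most $\log Z(q)$, unless tilting brings $q$ closer to $r$.
A gap between these two values therefore grows in proportion to $1+\lambda$.
As we increase $\lambda$, we split $r^\star$ into a mixture and lengthen the program so that the modified entropies stay subadditive.
This keeps the objective bounded, so the gap must have been small.

We fix the parameters
\begin{equation}\label{eq:parameters}
\begin{gathered}
	\gamma\coloneqq\frac{\eps}{4},\qquad
	n\coloneqq\left\lceil\frac{\log(1+1/\eps)}{\log(1+\gamma)}\right\rceil,\qquad
	M\coloneqq\left\lceil\frac{10nk}{\eps}\right\rceil,\qquad
	s\coloneqq2(M+1)^n,\\
	\varphi_0\coloneqq D(r^\star\parallel p),\qquad
	\eta\coloneqq\frac{\varphi_0}{M},\qquad
	\kappa\coloneqq\frac{3\varphi_0}{\eps}.
\end{gathered}
\end{equation}
The following object records how $r^\star$ has been split.
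It appears only in the analysis.

\begin{definition}\label{def:ensemble}
An \emph{ensemble} $\cE$ of length $\ell$ consists of a program of length $\ell$ and a finite rooted tree with all leaves at depth $\ell$.
Each internal node has a strictly positive probability distribution on its children, which defines a random root-to-leaf path.
Each node has a label in $\Delta(\Omega)$, and each non-root node also carries a point of $\Omega$.
Let $z^{(t)}$ be the point at depth $t$ of the random path.
We require the following.
\begin{enumerate}[label=(\alph*)]
\item The root has label $r^\star$, and the label of each internal node is the weighted average of the labels of its children.
\item For each $t\in[\ell]$, the conditional law $\mu_t$ of $z^{(t)}$ given the node at depth $t-1$ satisfies $\E[D(\mu_t\parallel p)]\leq\kappa$.
\end{enumerate}
An \emph{extension} of $\cE$ by $d\geq0$ steps is an ensemble obtained by adding $d$ levels below the leaves and appending $d$ instructions to the program.
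\end{definition}

One can always add an \emph{idle level}: each leaf receives one child for every $z\in\Omega$, with probability $p(z)$, point $z$, and the same label as its parent.

Under $\E_\cE$, we let $r$ denote the label of the random leaf and $q$ the output of the program on $(z^{(1)},\ldots,z^{(\ell)})$.
By (a), $\E_\cE[r]=r^\star$.
Define
\begin{align*}
	\Psi^\lambda(\cE)&\coloneqq\E_\cE\left[H(r)-\lambda D(r\parallel q)\right],\\
	\Psi_i^\lambda(\cE)&\coloneqq\E_\cE\left[H(r_i)-\lambda D(r_i\parallel q_i)\right].
\end{align*}
For $\lambda>0$, these may equal $-\infty$.
If $\E_\cE[D(r\parallel q)]<\infty$, they are finite for all $\lambda\in\R$, and we set
\[
	G^\lambda(\cE)\coloneqq\ip{r^\star}{\log A}+\Psi^\lambda(\cE)-\sum_{i=1}^kw_i\Psi_i^\lambda(\cE).
\]

\begin{definition}
Let $\lambda>0$ and $d\in\N$.
An ensemble $\cE$ is \emph{$(\lambda,d)$-stable} if $\Psi^\lambda(\cE)$ is finite and every extension $\cE'$ of $\cE$ by at most $d$ steps satisfies $\Psi^\lambda(\cE')\leq\Psi^\lambda(\cE)+\lambda\eta$.
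\end{definition}

We need two lemmas, both proved in Appendix~\ref{sec:omitted_proofs}.
The first says that stability can be reached in a bounded number of steps.
The second draws one consequence of stability from each of the three operations.

\begin{lemma}\label{lem:existence}
Let $\lambda>0$ and $d\in\N$.
Any ensemble $\cE$ with $\E_\cE[D(r\parallel q)]\leq\varphi_0$ has a $(\lambda,d)$-stable extension $\cE'$ by at most $Md$ steps with $\Psi^\lambda(\cE')\geq\Psi^\lambda(\cE)$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\cE$ be $(\lambda,d)$-stable with $d\geq2$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Tilting)} $G^{-1}(\cE)\leq\E_\cE[\log Z(q)]+\eta$.
\item \emph{(Splicing)} Every extension $\cE'$ of $\cE$ by at most $d-1$ steps satisfies $\Psi_i^\lambda(\cE')\leq\Psi_i^\lambda(\cE)+\lambda\eta$ for all $i\in[k]$.
\item \emph{(Pinning)} If $\E_\cE[D(r\parallel p)]\leq\kappa$, then $G^\lambda(\cE)\leq F(r^\star)+\TC(r^\star)+k\lambda\eta$.
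\end{enumerate}
\end{lemma}

\paragraph{Step 1: A chain of stable ensembles.}
For $j=0,\ldots,n$, let
\[
	\lambda_j\coloneqq(1+\gamma)^j-1,\qquad d_j\coloneqq2(M+1)^{n-j}.
\]
The choice of $n$ gives $\lambda_n\geq1/\eps$ and $1+\lambda_n\leq(1+\gamma)(1+1/\eps)\leq3/\eps$.

Let $\cE_0$ be the ensemble of length zero, for which $(r,q)=(r^\star,p)$.
Given $\cE_j$, let $\cE_{j+1}$ be a $(\lambda_{j+1},d_{j+1})$-stable extension provided by Lemma~\ref{lem:existence}, so that
\begin{equation}\label{eq:monotone}
	\Psi^{\lambda_{j+1}}(\cE_{j+1})\geq\Psi^{\lambda_{j+1}}(\cE_j).
\end{equation}
Write $\varphi_j\coloneqq\E_{\cE_j}[D(r\parallel q)]$, in agreement with \eqref{eq:parameters}.
By the concavity of $H$ and \eqref{eq:monotone},
\begin{equation}\label{eq:entropy_drop}
	0\leq\E_{\cE_j}[H(r)]-\E_{\cE_{j+1}}[H(r)]\leq\lambda_{j+1}(\varphi_j-\varphi_{j+1}).
\end{equation}
Hence $\varphi_{j+1}\leq\varphi_j\leq\varphi_0$, and Lemma~\ref{lem:existence} applies at every stage.
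The passage from $\cE_j$ to $\cE_{j+1}$ takes at most $Md_{j+1}=d_j-d_{j+1}\leq d_j-1$ steps.
In particular, every $\cE_j$ has length at most $d_0=s$.

\paragraph{Step 2: The normalized gap is nearly preserved.}
Define
\[
	L\coloneqq\max_{j\in[n]}\E_{\cE_j}[\log Z(q)]+\eta,\qquad
	g_j\coloneqq\frac{G^{\lambda_j}(\cE_j)-L}{1+\lambda_j}.
\]
Then $g_0=F(r^\star)-L$.
Fix $j\in\{0,\ldots,n-1\}$.
Since $\lambda_{j+1}-\lambda_j=\gamma(1+\lambda_j)$, we can rewrite \eqref{eq:monotone} as
\[
	\Psi^{\lambda_j}(\cE_{j+1})\geq\Psi^{\lambda_j}(\cE_j)-\gamma(1+\lambda_j)(\varphi_j-\varphi_{j+1}).
\]
We also have
\[
	\Psi_i^{\lambda_j}(\cE_{j+1})\leq\Psi_i^{\lambda_j}(\cE_j)+\lambda_j\eta,\quad\forall i\in[k].
\]
This follows from Lemma~\ref{lem:stable}~(ii) when $j\geq1$, and from the concavity of $H$ when $j=0$.
As $w_i\in[0,1]$, the last two displays give
\begin{equation}\label{eq:change_ensemble}
	G^{\lambda_j}(\cE_{j+1})\geq G^{\lambda_j}(\cE_j)-\gamma(1+\lambda_j)(\varphi_j-\varphi_{j+1})-k\lambda_j\eta.
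\end{equation}
Next, $G^\lambda(\cE_{j+1})$ is affine in $\lambda$, and $\lambda_{j+1}=(1+\gamma)\lambda_j-\gamma\cdot(-1)$.
Lemma~\ref{lem:stable}~(i) gives $G^{-1}(\cE_{j+1})\leq L$, so
\begin{equation}\label{eq:change_lambda}
\begin{split}
	G^{\lambda_{j+1}}(\cE_{j+1})-L
	&=(1+\gamma)\left(G^{\lambda_j}(\cE_{j+1})-L\right)-\gamma\left(G^{-1}(\cE_{j+1})-L\right)\\
	&\geq(1+\gamma)\left(G^{\lambda_j}(\cE_{j+1})-L\right).
\end{split}
\end{equation}
Dividing \eqref{eq:change_lambda} by $1+\lambda_{j+1}=(1+\gamma)(1+\lambda_j)$ and using \eqref{eq:change_ensemble}, we get
\[
	g_{j+1}\geq g_j-\gamma(\varphi_j-\varphi_{j+1})-k\eta.
\]
Summing over $j$ yields
\begin{equation}\label{eq:lower}
	g_n\geq g_0-\gamma\varphi_0-nk\eta.
\end{equation}

\paragraph{Step 3: The final gap is small.}
By $\E_{\cE_n}[r]=r^\star$ and \eqref{eq:entropy_drop},
\[
	\E_{\cE_n}[D(r\parallel p)]=\varphi_0+H(r^\star)-\E_{\cE_n}[H(r)]\leq(1+\lambda_n)\varphi_0\leq\kappa.
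\]
Thus Lemma~\ref{lem:stable}~(iii) applies to $\cE_n$ and gives
\begin{equation}\label{eq:upper}
	g_n\leq\frac{g_0+\TC(r^\star)}{1+\lambda_n}+k\eta.
\end{equation}
We combine \eqref{eq:lower} with \eqref{eq:upper} and solve for $g_0$.
Since $\lambda_n\geq1/\eps\geq1$,
\[
	g_0\leq\frac{\TC(r^\star)}{\lambda_n}+\frac{1+\lambda_n}{\lambda_n}\left(\gamma\varphi_0+(n+1)k\eta\right)
	\leq\eps\TC(r^\star)+\frac{\eps\varphi_0}{2}+4nk\eta.
\]
The choice of $M$ ensures $(4nk+1)\eta\leq\eps\varphi_0/2$.
Therefore,
\[
	F(r^\star)-\max_{j\in[n]}\E_{\cE_j}[\log Z(q)]=g_0+\eta\leq\eps\left(\varphi_0+\TC(r^\star)\right).
\]
Take an ensemble $\cE_j$ attaining the maximum.
Let $\sigma$ be its program, $\ell$ its length, and $\pi$ the law of $(z^{(1)},\ldots,z^{(\ell)})$.
The last display is \eqref{eq:value}.
The node at depth $t-1$ determines $z^{(1)},\ldots,z^{(t-1)}$, so the chain rule, the convexity of $D(\cdot\parallel p)$, and condition (b) give $D(\pi\parallel p^{\otimes\ell})\leq\ell\kappa$.
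This implies \eqref{eq:cost} and proves the theorem.

\section{Approximation Scheme for the R\'{e}nyi Information Measure}\label{sec:renyi}

We now apply Theorem~\ref{thm:programs} to the problem \eqref{eq:renyi}.
The error term in \eqref{eq:value} turns out to be proportional to $J_\alpha(p)$, which gives a relative-error guarantee.

\subsection{The Algorithm}

Fix $\alpha\in(0,1)$ and $\eps\in(0,1]$.
Take $A=p^\alpha$ and $w_1=\cdots=w_k=1-\alpha$.
Then
\begin{equation}\label{eq:specialize}
\begin{split}
	f(q)&\coloneqq D_\alpha(p\parallel q_1\otimes\cdots\otimes q_k)=-\frac{\log Z(q)}{1-\alpha},\\
	F(r)&=-\alpha D(r\parallel p)-(1-\alpha)\TC(r).
\end{split}
\end{equation}
Let $\eps'\coloneqq\eps\min\{\alpha,1-\alpha\}/2$ and $s\coloneqq s(k,\eps')$.
The algorithm is as follows.
\begin{enumerate}
\item Form a list of inputs $z\in\Omega^s$.
The deterministic version lists all of them.
The randomized version draws $t$ independent samples from $p^{\otimes s}$.
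\item For each $z$ in the list and each program of length $\ell\leq s$, run the program on the first $\ell$ entries of $z$.
\item Return the marginals of the output $\hat q$ with the smallest value of $f$.
\end{enumerate}

\subsection{Approximation Guarantee}

In the following theorem, the implicit constants depend only on $k$, $\alpha$, and $\eps$.

\begin{theorem}\label{thm:renyi}
Let $k\in\N$, $\alpha\in(0,1)$, and $\eps\in(0,1]$, and set $c\coloneqq6s/(\alpha\eps')$.
For every $p$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The deterministic version runs in time $O(N^{s+1})$ and satisfies
\begin{equation}\label{eq:ptas}
	J_\alpha(p)\leq f(\hat q)\leq(1+\eps)J_\alpha(p).
\end{equation}
\item The randomized version runs in time $O(tN)$.
For any $\delta\in(0,1)$, it satisfies \eqref{eq:ptas} with probability at least $1-\delta$ once
\[
	t\geq4\,\mathrm{e}^{cJ_\alpha(p)}\log(1/\delta).
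\]
\end{enumerate}
\end{theorem}

\begin{remark}
The randomized version does not need to know $J_\alpha(p)$.
It can draw samples one at a time and stop when $t\geq4\,\mathrm{e}^{cf(\hat q)}\log(1/\delta)$ for the best $\hat q$ found so far.
Since $f(\hat q)\geq J_\alpha(p)$, it never stops too early.
With probability at least $1-\delta$, it satisfies \eqref{eq:ptas} and uses at most $\lceil4\,\mathrm{e}^{2cJ_\alpha(p)}\log(1/\delta)\rceil$ samples.
\end{remark}

\begin{remark}\label{rem:hardness}
For $k=3$ and $\alpha=1/2$, no scheme runs in time polynomial in both $N$ and $1/\eps$ in the bit model, unless $\mathrm{P}=\mathrm{NP}$.
This follows from a reduction of \citet{Nesterov2003}.
Take a graph with $m\geq1$ edges and clique number $\nu$, and let $p$ be uniform on the $2m$ triples $(a,b,\{a,b\})$ with $\{a,b\}$ an edge.
For fixed $x_3$, the sum in $D_{1/2}$ is a symmetric non-negative bilinear form in $\sqrt{x_1}$ and $\sqrt{x_2}$, so we may take $x_1=x_2$.
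The Cauchy--Schwarz inequality and the theorem of \citet{Motzkin1965} then give $J_{1/2}(p)=\log m-\log(1-1/\nu)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:renyi}}

Write $J=J_\alpha(p)$, and let $x^\star=x_1^\star\otimes\cdots\otimes x_k^\star$ attain the minimum in \eqref{eq:renyi}.
Define $r^\star\in\Delta(\Omega)$ by $r^\star\coloneqq\mathrm{e}^{(1-\alpha)J}\,p^\alpha\odot(x^\star)^{1-\alpha}$.
By Lemma~\ref{lem:facts}~(ii),
\begin{equation}\label{eq:comparator}
\begin{split}
	\alpha D(r^\star\parallel p)+(1-\alpha)\TC(r^\star)
	&\leq\alpha D(r^\star\parallel p)+(1-\alpha)D(r^\star\parallel x^\star)\\
	&=(1-\alpha)J.
\end{split}
\end{equation}
Apply Theorem~\ref{thm:programs} to $r^\star$ with accuracy $\eps'$.
By \eqref{eq:specialize} and \eqref{eq:comparator}, the resulting $\sigma$ and $\pi$ satisfy
\[
	\E_{z\sim\pi}[f(\sigma(z))]\leq J+\frac{\eps'J}{\min\{\alpha,1-\alpha\}}=\left(1+\frac{\eps}{2}\right)J,
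	\qquad
	D(\pi\parallel p^{\otimes\ell})\leq\frac{cJ}{2}.
\]
Let $B\coloneqq\{z\in\Omega^\ell\mid f(\sigma(z))\leq(1+\eps)J\}$.
Since $f\geq J$, Markov's inequality gives $\pi(B)\geq1/2$; if $J=0$, then $\pi(B)=1$.
In particular, $B$ is non-empty, which proves (i).
By Lemma~\ref{lem:facts}~(iii), $p^{\otimes\ell}(B)\geq\mathrm{e}^{-cJ}/4$.
All $t$ samples therefore miss $B$ with probability at most $\exp(-t\,\mathrm{e}^{-cJ}/4)$, which proves (ii).
The running times hold because the number of programs does not depend on $p$.

\section{Approximation Scheme for the Gray--Wyner Region}\label{sec:gw}

In this section, $X\sim p$, and an \emph{auxiliary variable} is a finite-valued random variable specified by its conditional law given $X$.
For $w\in[0,1]^k$, we minimize
\[
	\Lambda_w(V)\coloneqq I(V;X)+\sum_{i=1}^kw_iH(X_i\mid V).
\]
As in rate-distortion theory \citep{Blahut1972}, we do so by minimizing $-\ip{p}{\log b}$ over convex combinations $b$ of the vectors $v_q$ in \eqref{eq:Z}.
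This is a log-optimal portfolio problem \citep{Cover1984} with infinitely many assets.
We solve it by the method of \citet{Frank1956}, using Theorem~\ref{thm:programs} to select each new asset.

\subsection{The Algorithm}

Fix $\eps,\delta\in(0,1]$, and let $s\coloneqq s(k,\eps)$, $K\coloneqq4N/\delta$, and $\theta\coloneqq\delta/(4K^2)$.
Let $b_0$ be the average of $v_q$ over the $N$ point masses $q\in\Delta(\Omega)$, so that $1/N\leq b_0\leq1$ entry-wise.
\begin{enumerate}
\item Initialize $y=b_0$.
\item Set $b=(1-\delta/4)y+(\delta/4)b_0$ and $A=p/b$.
Run every program of length at most $s$ on every input, and let $\hat q$ be the output with the largest value of $Z$.
\item If $Z(\hat q)>1+\delta$, replace $y$ by $(1-\theta)y+\theta v_{\hat q}$ and return to Step~2.
\item Otherwise, let $b=\sum_u\mu(u)v_{q^u}$ be the convex combination built so far.
Return the auxiliary variable $U$ given by
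\[
	\Pr(U=u\mid X=\omega)=\frac{\mu(u)\,v_{q^u}(\omega)}{b(\omega)}.
\]
\end{enumerate}

\subsection{Approximation Guarantee}

\begin{theorem}\label{thm:gw}
The algorithm updates $y$ at most $256\,\delta^{-4}N^2\log N$ times, so for fixed $k$ and $\eps$ it runs in time polynomial in $N$ and $1/\delta$.
For every auxiliary variable $V$, its output satisfies
\[
	\Lambda_w(U)\leq\Lambda_w(V)+\eps\left(I(V;X)+\TC(X\mid V)\right)+\delta.
\]
\end{theorem}

The guarantees announced in Section~\ref{sec:introduction} are collected in the following corollary, which is proved in Appendix~\ref{sec:omitted_proofs}.

\begin{corollary}\label{cor:gw}
Fix $k\in\N$, $\eps\in(0,1]$, and $\beta\in(0,1)$.
Given $p$ and $\delta\in(0,1]$, each of the following can be computed deterministically in time polynomial in $N$ and $1/\delta$.
\begin{enumerate}[label=(\roman*)]
\item For any given $\rho\in\R_+^k$, an auxiliary variable $U$ with $H(X_i\mid U)\leq\rho_i$ for all $i\in[k]$ and
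\[
	I(U;X)\leq(1+\eps)R_{\mathrm{GW}}(\rho)+\eps\TC(p)+\delta.
\]
\item An auxiliary variable $U$ with $W_\beta(U)\leq(1+\eps)\min_VW_\beta(V)+\delta$, where
\[
	W_\beta(V)\coloneqq\beta I(V;X)+(1-\beta)\TC(X\mid V).
\]
\item An auxiliary variable $U$ with
\[
	I(U;X)\leq(1+\eps)C_{\mathrm{W}}(p)+\delta,\qquad
	\TC(X\mid U)\leq\eps C_{\mathrm{W}}(p)+\delta.
\]
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:gw}}

Let $\mathcal{L}(b)\coloneqq-\ip{p}{\log b}$.
Throughout the algorithm, $0\leq y\leq1$ and $1/K\leq b\leq1$.
Thus $\mathcal{L}(b)\geq0$, and initially $\mathcal{L}(b)=\mathcal{L}(b_0)\leq\log N$.

We first bound the number of updates.
An update replaces $b$ by $b\odot(1+\theta\xi)$, where $\xi\coloneqq(1-\delta/4)(v_{\hat q}-y)/b$.
The entries of $\xi$ lie in $[-K,K]$.
Since $\ip{p}{v_{\hat q}/b}=Z(\hat q)>1+\delta$ and $(1-\delta/4)y\leq b$,
\[
	\ip{p}{\xi}\geq(1-\delta/4)(1+\delta)-1\geq\delta/2.
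\]
We have $\theta K\leq1/2$, and $\log(1+a)\geq a-a^2$ for $\abs{a}\leq1/2$.
Each update therefore decreases $\mathcal{L}(b)$ by at least
\[
	\frac{\theta\delta}{2}-\theta^2K^2=\frac{\delta^4}{256N^2},
\]
which gives the stated bound.

Now consider the final $b$ and $\hat q$.
Let $r^V\in\Delta(\Omega)$ be the conditional law of $X$ given $V$.
By Theorem~\ref{thm:programs} and the stopping rule, for every value of $V$,
\[
	\delta\geq\log Z(\hat q)\geq F(r^V)-\eps\left(D(r^V\parallel p)+\TC(r^V)\right).
\]
Since $A=p/b$ and $\E[r^V]=p$,
\[
	\E[F(r^V)]=\mathcal{L}(b)-H(X)+H(X\mid V)-\sum_{i=1}^kw_iH(X_i\mid V)=\mathcal{L}(b)-\Lambda_w(V).
\]
Averaging over $V$, we obtain
\[
	\mathcal{L}(b)\leq\Lambda_w(V)+\eps\left(I(V;X)+\TC(X\mid V)\right)+\delta.
\]
Finally, the non-negativity of relative entropy gives
\begin{align*}
	I(U;X)&\leq\E\left[\log\frac{\Pr(U\mid X)}{\mu(U)}\right]=\E\left[\log v_{q^U}(X)\right]+\mathcal{L}(b),\\
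	\sum_{i=1}^kw_iH(X_i\mid U)&\leq-\E\left[\log v_{q^U}(X)\right].
\end{align*}
Their sum is $\Lambda_w(U)\leq\mathcal{L}(b)$, and the theorem follows.

\section{Discussions}

We have shown that the R\'{e}nyi information measure has a polynomial-time approximation scheme at every order $\alpha\in(0,1)$.
The order $1/2$, where convexity and contraction in Hilbert's projective metric both end, is thus not a barrier to efficient approximation.
The same argument makes the Gray--Wyner region approximable in polynomial time.

Several questions remain.
First, our programs have length exponential in $1/\eps$ up to logarithmic factors, and this length enters the exponent of the running time.
Remark~\ref{rem:hardness} rules out a fully polynomial scheme for three variables, but we do not know whether one exists for two.
Second, the auxiliary variable in Corollary~\ref{cor:gw}~(iii) makes the sources only approximately conditionally independent.
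It does not give an approximation of $C_{\mathrm{W}}(p)$ itself, so it answers the question of \citet{Bruno2026} only in a bicriteria sense.
Third, splicing and pinning rely on conditional distributions, and we do not know how to extend them to quantum states.

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(2026)]{Anderson2026}
P.~Anderson, A.~Bakshi, and S.~B. Hopkins.
Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding.
arXiv:2604.22699, 2026.

\bibitem[Barak et~al.(2011)]{Barak2011}
B.~Barak, P.~Raghavendra, and D.~Steurer.
Rounding semidefinite programming hierarchies via global correlation.
In \emph{IEEE Symp. Foundations of Computer Science}, 2011.

\bibitem[Barak et~al.(2014)]{Barak2014}
B.~Barak, J.~A. Kelner, and D.~Steurer.
Rounding sum-of-squares relaxations.
In \emph{ACM Symp. Theory of Computing}, 2014.

\bibitem[Beigi and Gohari(2015)]{Beigi2015}
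S.~Beigi and A.~Gohari.
On the duality of additivity and tensorization.
In \emph{IEEE Int. Symp. Information Theory}, 2015.

\bibitem[Bhaskara et~al.(2010)]{Bhaskara2010}
A.~Bhaskara, M.~Charikar, E.~Chlamt\'{a}\v{c}, U.~Feige, and A.~Vijayaraghavan.
Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph.
In \emph{ACM Symp. Theory of Computing}, 2010.

\bibitem[Bhaskara and Vijayaraghavan(2011)]{Bhaskara2011}
A.~Bhaskara and A.~Vijayaraghavan.
Approximating matrix $p$-norms.
In \emph{ACM-SIAM Symp. Discrete Algorithms}, 2011.

\bibitem[Blahut(1972)]{Blahut1972}
R.~E. Blahut.
Computation of channel capacity and rate-distortion functions.
\emph{IEEE Trans. Inf. Theory}, 18(4):460--473, 1972.

\bibitem[Boyd(1974)]{Boyd1974}
D.~W. Boyd.
The power method for $\ell^p$ norms.
\emph{Linear Algebra Appl.}, 9:95--101, 1974.

\bibitem[Bruno and Vaccaro(2026)]{Bruno2026}
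R.~Bruno and U.~Vaccaro.
Wyner's common information and the common entropy are NP-hard to compute.
arXiv:2610.15402, 2026.

\bibitem[Carlen and Cordero-Erausquin(2009)]{Carlen2009}
E.~A. Carlen and D.~Cordero-Erausquin.
Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities.
\emph{Geom. Funct. Anal.}, 19(2):373--405, 2009.

\bibitem[Chen et~al.(2020)]{Chen2020}
G.~Chen, Y.~Xu, L.~Liu, T.~Song, and J.~Hu.
Computing the rate-distortion function of Gray--Wyner system.
arXiv:2009.09683, 2020.

\bibitem[Cover(1984)]{Cover1984}
T.~M. Cover.
An algorithm for maximizing expected log investment return.
\emph{IEEE Trans. Inf. Theory}, 30(2):369--373, 1984.

\bibitem[Cover and Thomas(2006)]{Cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem[Frank and Wolfe(1956)]{Frank1956}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
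\emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem[Gautier et~al.(2020)]{Gautier2020}
A.~Gautier, M.~Hein, and F.~Tudisco.
Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains.
arXiv:2002.02447, 2020.

\bibitem[Gray and Wyner(1974)]{Gray1974}
R.~M. Gray and A.~D. Wyner.
Source coding for a simple network.
\emph{Bell Syst. Tech. J.}, 53(9):1681--1721, 1974.

\bibitem[Guth et~al.(2023)]{Guth2023}
L.~Guth, D.~Maldague, and J.~Urschel.
Estimating the matrix $p\to q$ norm.
arXiv:2311.07677, 2023.

\bibitem[Hopkins and Tiegel(2026)]{Hopkins2026}
S.~B. Hopkins and S.~Tiegel.
Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications.
arXiv:2605.25303, 2026.

\bibitem[Huang and El~Gamal(2024)]{Huang2024}
T.-H. Huang and H.~El~Gamal.
Efficient solvers for Wyner common information with application to multi-modal clustering.
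arXiv:2402.14266, 2024.

\bibitem[Kamatsuka et~al.(2024)]{Kamatsuka2024}
A.~Kamatsuka, K.~Kazama, and T.~Yoshida.
Alternating optimization approach for computing $\alpha$-mutual information and $\alpha$-capacity.
arXiv:2404.10950, 2024.

\bibitem[Lapidoth and Pfister(2018)]{Lapidoth2018}
A.~Lapidoth and C.~Pfister.
Testing against independence and a R\'{e}nyi information measure.
In \emph{IEEE Information Theory Workshop}, 2018.

\bibitem[Lapidoth and Pfister(2019)]{Lapidoth2019}
A.~Lapidoth and C.~Pfister.
Two measures of dependence.
\emph{Entropy}, 21(8):778, 2019.

\bibitem[Liu et~al.(2020)]{Liu2020}
J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'{u}.
Smoothing Brascamp--Lieb inequalities and strong converses of coding theorems.
\emph{IEEE Trans. Inf. Theory}, 66(2):704--721, 2020.

\bibitem[Montanari(2008)]{Montanari2008}
A.~Montanari.
Estimating random variables from random sparse observations.
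\emph{Eur. Trans. Telecommun.}, 19(4):385--403, 2008.

\bibitem[Motzkin and Straus(1965)]{Motzkin1965}
T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'{a}n.
\emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem[Nesterov(2003)]{Nesterov2003}
Yu.~Nesterov.
Random walk in a simplex and quadratic optimization over convex polytopes.
CORE Discussion Paper 2003/71, 2003.

\bibitem[Pirazzini and Spielman(2026)]{Pirazzini2026}
M.~Pirazzini and D.~A. Spielman.
A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices.
arXiv:2611.09601, 2026.

\bibitem[Steinberg(2005)]{Steinberg2005}
D.~Steinberg.
Computation of matrix norms with applications to robust optimization.
Master's thesis, Technion, 2005.

\bibitem[Sula and Gastpar(2019)]{Sula2019}
E.~Sula and M.~Gastpar.
On Wyner's common information in the Gaussian case.
arXiv:1912.07083, 2019.

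\bibitem[Tomamichel and Hayashi(2018)]{Tomamichel2018}
M.~Tomamichel and M.~Hayashi.
Operational interpretation of R\'{e}nyi information measures via composite hypothesis testing against product and Markov distributions.
\emph{IEEE Trans. Inf. Theory}, 64(2):1064--1082, 2018.

\bibitem[Tsai et~al.(2024)]{Tsai2024}
C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li.
Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'{e}nyi information measure.
arXiv preprint, September 2024.

\bibitem[Wyner(1975)]{Wyner1975}
A.~D. Wyner.
The common information of two dependent random variables.
\emph{IEEE Trans. Inf. Theory}, 21(2):163--179, 1975.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{sec:omitted_proofs}

\subsection{Proof of Lemma~\ref{lem:existence}}

By condition (a) and the concavity of $H$, every extension $\cE'$ of $\cE$ satisfies
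\[
	\Psi^\lambda(\cE')\leq\E_{\cE'}[H(r)]\leq\E_\cE[H(r)]\leq\Psi^\lambda(\cE)+\lambda\varphi_0=\Psi^\lambda(\cE)+M\lambda\eta.
\]
Start from $\cE$.
While the current ensemble is not $(\lambda,d)$-stable, pass to an extension by at most $d$ steps that increases $\Psi^\lambda$ by more than $\lambda\eta$.
By the display above, this happens fewer than $M$ times.
The last ensemble has the required properties.

\subsection{Proof of Lemma~\ref{lem:stable}}

\paragraph{Part (i).}
Extend $\cE$ by an idle level and the instruction that computes $T(q)$.
The labels do not change, so stability gives
\[
	\E_\cE[D(r\parallel q)]\leq\E_\cE[D(r\parallel T(q))]+\eta.
\]
By $\E_\cE[r]=r^\star$ and Lemma~\ref{lem:identity},
\[
\begin{split}
	G^{-1}(\cE)
	&=\E_\cE\Big[F(r)+D(r\parallel q)-\sum_{i=1}^kw_iD(r_i\parallel q_i)\Big]\\
	&=\E_\cE\left[\log Z(q)+D(r\parallel q)-D(r\parallel T(q))\right]\\
	&\leq\E_\cE[\log Z(q)]+\eta.
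\end{split}
\]

\paragraph{Part (ii).}
Fix $i\in[k]$.
We may assume that $\Psi_i^\lambda(\cE')$ is finite.
Along the random path of $\cE'$, let $(r,q)$ be the label and output at the last level of $\cE$, and let $(r',q')$ be those at the last level of $\cE'$.

We build another extension $\cE''$ of $\cE$.
Start from $\cE'$, and keep its tree, probabilities, points, and instructions.
Below each leaf of $\cE$ with label $r$, replace every label $\tilde r$ by $S_i(\tilde r,r)$.
Condition (a) still holds, because $S_i(\cdot,r)$ is linear and $S_i(r,r)=r$.
Condition (b) does not involve the labels.
Finally, add an idle level and the instruction that computes $S_i(q',q)$.
Then $\cE''$ extends $\cE$ by at most $d$ steps, and its final label and output are
\[
	r''=S_i(r',r),\qquad q''=S_i(q',q).
\]

For each symbol $a$ with $r_i(a)>0$, let $r^a$ and $q^a$ be $r$ and $q$ conditioned on $\{\omega\mid\omega_i=a\}$, and define
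\[
	\psi(a)\coloneqq H(r^a)-\lambda D(r^a\parallel q^a).
\]
This is finite because $D(r\parallel q)<\infty$, and it depends only on $a$ and the leaf of $\cE$.
By (a), the support of $r'$ is contained in that of $r$.
The chain rules give
\begin{align*}
	H(r)-\lambda D(r\parallel q)&=H(r_i)-\lambda D(r_i\parallel q_i)+\ip{r_i}{\psi},\\
	H(r'')-\lambda D(r''\parallel q'')&=H(r'_i)-\lambda D(r'_i\parallel q'_i)+\ip{r'_i}{\psi}.
\end{align*}
Given the leaf of $\cE$, the conditional expectation of $r'_i$ is $r_i$.
The two inner products thus have the same expectation, and
\[
	\Psi_i^\lambda(\cE')-\Psi_i^\lambda(\cE)=\Psi^\lambda(\cE'')-\Psi^\lambda(\cE)\leq\lambda\eta,
\]
where the inequality is the stability of $\cE$.

\paragraph{Part (iii).}
For each $i\in[k]$, define an extension $\cE^{(i)}$ of $\cE$ by one step.
A leaf with label $r$ receives one child for each $z$ in the support of $r$, with probability $r(z)$, point $z$, and label $C_i(r,z)$.
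The new instruction computes $C_i(q,z)$.
Condition (a) holds by the law of total probability.
Condition (b) for the new level is the hypothesis $\E_\cE[D(r\parallel p)]\leq\kappa$.

Let $\Theta_i\coloneqq\Psi_i^\lambda(\cE^{(i)})$.
This is the expectation under $\cE$ of $h_i(r)$ minus $\lambda$ times the conditional relative entropy between $r$ and $q$ of $\omega_i$ given $\omega_{<i}$.
We have
\[
	\sum_{i=1}^k\Theta_i=\Psi^\lambda(\cE),\qquad
	\Theta_i\leq\E_\cE[h_i(r)]\leq h_i(r^\star),\qquad
	\Theta_i\leq\Psi_i^\lambda(\cE)+\lambda\eta,
\]
by the chain rules, the concavity of $h_i$, and part (ii), respectively.
Since $w_i\in[0,1]$,
\[
\begin{split}
	G^\lambda(\cE)
	&=\ip{r^\star}{\log A}+\sum_{i=1}^k(1-w_i)\Theta_i+\sum_{i=1}^kw_i\left(\Theta_i-\Psi_i^\lambda(\cE)\right)\\
	&\leq\ip{r^\star}{\log A}+\sum_{i=1}^k(1-w_i)h_i(r^\star)+k\lambda\eta\\
	&=F(r^\star)+\sum_{i=1}^kw_i\left(H(r_i^\star)-h_i(r^\star)\right)+k\lambda\eta.
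\end{split}
\]
The differences $H(r_i^\star)-h_i(r^\star)$ are non-negative and sum to $\TC(r^\star)$, which gives the claim.

\subsection{Proof of Corollary~\ref{cor:gw}}

\paragraph{Part (i).}
We may assume that $N\geq2$ and $\rho_i\leq\log N$ for all $i$.
Let $V$ attain $R\coloneqq R_{\mathrm{GW}}(\rho)$.
Then
\[
	\TC(X\mid V)\leq\sum_{i=1}^kH(X_i)-H(X\mid V)=\TC(p)+R.
\]
Let $m\coloneqq\lceil2k\delta^{-1}\log N\rceil$.
For each $w'$ in the grid $\{0,1/m,\ldots,1\}^k$, apply Theorem~\ref{thm:gw} with parameters $\eps/2$ and $\delta/2$ to obtain $U_{w'}$.
It satisfies
\[
	I(U_{w'};X)+\sum_{i=1}^kw'_i\left(H(X_i\mid U_{w'})-\rho_i\right)\leq(1+\eps)R+\eps\TC(p)+\frac{\delta}{2}.
\]
Any $w\in[0,1]^k$ is within $1/m$ of a grid point $w'$ in every coordinate.
Replacing the coefficients $w'_i$ by $w_i$ changes the left-hand side by at most $k(\log N)/m\leq\delta/2$.

Now choose a grid point $w'$ at random, independently of $X$, and set $U\coloneqq(w',U_{w'})$.
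The quantities $I(U;X)$ and $H(X_i\mid U)$ are linear in the law of $w'$.
By the minimax theorem, applied to this law and $w\in[0,1]^k$, some law gives
\begin{equation}\label{eq:excess}
	I(U;X)+\sum_{i=1}^k\max\{H(X_i\mid U)-\rho_i,0\}\leq(1+\eps)R+\eps\TC(p)+\delta.
\end{equation}
Such a law solves a linear program with $k+1$ constraints besides non-negativity.
For fixed $k$, it can be found in polynomial time by enumerating the basic solutions.

It remains to meet the constraints exactly.
For $i=1,\ldots,k$ in turn, if $H(X_i\mid U)>\rho_i$, append to $U$ a copy of $X_i$ that is erased with probability $\rho_i/H(X_i\mid U)$, independently of everything else.
This lowers $H(X_i\mid U)$ to $\rho_i$, raises $I(U;X)$ by the same amount, and does not raise any other $H(X_j\mid U)$.
Hence \eqref{eq:excess} is preserved, and the final $U$ is as claimed.

\paragraph{Part (ii).}
Take $w_i=1-\beta$ for all $i$.
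Then $\Lambda_w(V)=W_\beta(V)+(1-\beta)H(X)$ for every $V$.
Moreover,
\[
	I(V;X)+\TC(X\mid V)\leq\frac{W_\beta(V)}{\min\{\beta,1-\beta\}}.
\]
The claim follows from Theorem~\ref{thm:gw} with accuracy $\eps\min\{\beta,1-\beta\}$.

\paragraph{Part (iii).}
Apply part (ii) with $\beta=\eps/3$ and with $\beta\delta$ in place of $\delta$.
Since $\min_VW_\beta(V)\leq\beta C_{\mathrm{W}}(p)$, we obtain
\[
	\beta I(U;X)+(1-\beta)\TC(X\mid U)\leq\beta\left((1+\eps)C_{\mathrm{W}}(p)+\delta\right).
\]
Both terms on the left are non-negative.
Dropping the second gives the bound on $I(U;X)$.
Dropping the first, and using $\beta/(1-\beta)\leq\eps/2$ and $1+\eps\leq2$, gives the bound on $\TC(X\mid U)$.

\end{document}
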